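\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hG}{\hat G}

\begin{document}
\title{Playing as a Team Against a Partially-Known Opponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
{\em Distributed synthesis} asks for several controllers that meet a specification together, although each has its own information. The problem is undecidable in general, and its quantitative version cannot even be approximated. We study turn-based stochastic graph games in which all moves are public and all private information is handed out before the play, as one {\em color} per player. The colors may be correlated, and they determine the transition probabilities and the objective. The controllers randomize independently, and they communicate only through moves that the adversary also sees. For parity objectives and any number of controllers, we show that the winning probability that the team can guarantee is approximable to any precision $\eps$ in doubly-exponential time, and we synthesize $\eps$-optimal finite-state controllers. The algorithm rests on a bound on signaling that holds for all bounded prefix-independent Borel payoffs: at a loss of $\eps$, only doubly-exponentially many of the team's moves in a play need to depend on its colors.

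\keywords{Graph games \and distributed synthesis \and partial-information games}
\end{abstract}

\section{Introduction}
Graph games are the standard tool for {\em reactive synthesis}: one player is the system, the other is its environment, and a winning strategy is an implementation. When the system consists of several controllers, the first player becomes a team. If the members of the team receive incomparable information, synthesis is undecidable~\cite{PR90,FS05}. With probabilities, even the optimal value of one blind controller cannot be approximated~\cite{MHC03}.

Asta and Avni~\cite{AA26} recently isolated a mild form of partial information. In their {\em color-restricted adversary} (CRA) games, every move is visible, and the only secret is a color, fixed in advance, that restricts the opponent's moves. They study a single controller and propose games with multiple color-restricted players as a direction for future work. We show that their form of partial information makes approximate synthesis possible for an arbitrary team.

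\smallskip\noindent{\bf A team of warehouse robots.}
Several new robots enter a warehouse in which other agents already work. Each new robot knows its own order, and perhaps the destination of one of the other agents. A robot can pass on what it knows by the route that it takes. But its route is also seen by a competitor, whom we treat as an adversary. How much should the robots reveal, and when?

\paragraph*{Team games with private colors.}
Each of $n$ controllers, and one adversary, privately receives a color. They then move a token on a finite graph in full view of each other. We make no assumption on the joint distribution of the colors. In particular, the knowledge of the controllers need not be ordered.

\begin{example}
Alice receives a uniformly random bit and moves left or right. The adversary then either guesses the bit or passes. If she guesses, the team wins iff she is wrong. If she passes, Alice's teammate Bob guesses. The team loses if he is wrong, and a fair coin decides the winner if he is right.

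Suppose that after Alice's move the likelier bit has probability $x$. Then the team can guarantee exactly $\min\{1-x,x/2\}$. Silence yields $1/4$, and telling the truth yields $0$. The optimum is $1/3$, attained by telling the truth with probability $2/3$. A single controller in both roles would obtain $1/2$, so a team cannot be treated as one player.
\end{example}

\paragraph{Approximate synthesis.}
For parity objectives, we approximate what the team can guarantee, and construct $\eps$-optimal finite-state controllers, in doubly-exponential time (Thm.~\ref{thm:main}). This holds both when the adversary's color is drawn at random and when she chooses it.

\paragraph{Bounded signaling.}
On a graph with cycles, the controllers can exchange infinitely many, ever weaker, signals, and the adversary influences who speaks next. Rounding each signal does not work, because the errors add up over an unbounded number of steps. Nevertheless, we show that a bounded number of signals suffices up to $\eps$. One bound works for all prefix-independent Borel payoffs in $[0,1]$ (Thm.~\ref{thm:signal}).

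\paragraph*{Related work}
Public moves are known to restore decidability for {\em pure} strategies and {\em sure} winning~\cite{MW05,BLMR20}. There, common knowledge ranges over a finite set, whereas for us it is a point in a continuum. Teams that randomize independently against an adversary go back to~\cite{SK97}. They have been studied on concurrent graphs, without private colors, in~\cite{BH+26}. We are not aware of an earlier approximation algorithm for $\omega$-regular team games with incomparable private information. The closest analogue of our bound on signaling is the bound on the number of rounds that Braverman and Schneider~\cite{BS16} use to compute information complexity. Their two parties talk freely, with no arena and no adversary.

\paragraph{One controller.}
Our model contains {\em multi-environment MDPs}, whose parity value is approximated in~\cite{CDRS25,BR26}. For that special case, the EXPSPACE bound of~\cite{BR26} is better than ours. It also contains {\em multi-objective stochastic games}~\cite{CF+13}, for which an approximation algorithm for reachability, without a time bound, appears in~\cite{AC+20}. The maxmin of repeated games with one informed player and tail payoffs is studied in~\cite{CLS25}.

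\paragraph{Techniques.}
Describing a strategy by a martingale of beliefs and promised payoffs is classical~\cite{AM95,AH86}, as is viewing a team through its common information~\cite{NMT13}. Sec.~\ref{sec:unfold} follows the belief-truncation idea of~\cite{BR26}, and our third rule in Sec.~\ref{sec:alg} is related to {\em deflating}~\cite{AC+20}. The difficulty is that a controller can move only the belief about its own color. As with the bi-martingales of~\cite{AH86}, the problem is therefore not convex. Our main lemma is modeled on Jensen's proof of the maximum principle for viscosity solutions~\cite{Jen88,CIL92}, from which we borrow sup-convolutions and the volume estimate for contact points. We make that argument quantitative and combine it with the qualitative determinacy of stochastic games.

\section{Team Games with Private Colors}
A {\em team game} $\G$ is played on a finite graph with an initial vertex $v_0$, in which every vertex has a successor. The vertices are partitioned as $V=V_1\cup\dots\cup V_n\cup V_A\cup V_R$. Controller~$a$ moves at $V_a$, the adversary moves at $V_A$, and the vertices in $V_R$ are random.

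Controller~$a$ has a finite set of colors $I_a$, and the adversary has a finite set $J$. Let $I=I_1\times\dots\times I_n$ and $k=|I\times J|$. A pair $\theta=(i,j)\in I\times J$ is drawn from a known distribution $\beta$, and each player sees only its own color. At $v\in V_R$, the successor is drawn from a distribution $\delta_\theta(v)$. All probabilities are rational, written in binary, and listed for every $\theta$. We assume that vertices outside $V_A$ have at most two successors. This is obtained by replacing a choice with a binary tree of choices of the same owner.

\paragraph*{Objectives}
For each $\theta$, the team has a Borel payoff $f_\theta$ that maps plays to $[0,1]$. Payoffs are {\em prefix independent}: deleting a finite prefix of a play does not change them. In a {\em parity} team game, each $f_\theta$ is the indicator of a parity objective, given by priorities on $V$. Reachability is the special case in which the targets are winning sinks.

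\paragraph*{Strategies and values}
A {\em strategy} maps each history that ends in a vertex of its owner to a distribution over successors. A {\em profile} $\sigma$ consists of a strategy $\sigma^a_c$ for each controller $a$ and color $c\in I_a$. For $i\in I$, let $\sigma_i=(\sigma^1_{i_1},\dots,\sigma^n_{i_n})$. Against color $j$, the profile guarantees
\[
\val_j(\sigma)=\inf_\tau\sum_{i\in I}\beta(i,j)\,\Ex^{(i,j)}_{\sigma_i,\tau}[f_{(i,j)}],
\]
where $\tau$ ranges over the adversary's strategies and $\Ex^\theta$ uses the probabilities $\delta_\theta$. The {\em probabilistic value} of $\G$ is $\sup_\sigma\sum_j\val_j(\sigma)$. The {\em adversarial value} is $\sup_\sigma\min_j\val_j(\sigma)/\beta(j)$, where $j$ ranges over the colors whose marginal $\beta(j)$ is positive.

A profile is {\em finite-state} if the distribution of each move depends only on the mover's color and on the state of one deterministic finite automaton that reads the history. A history $h$ that ends in $V_a$ is a {\em signal} if $\sigma^a_c(h)$ depends on $c$.

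\begin{theorem}\label{thm:main}
Given a parity team game and a rational $\eps>0$ in binary, one can compute in doubly-exponential time a list of pairs $(\sigma,b)$, where $\sigma$ is a finite-state profile and $b\in\mathbb Q^J$, such that:
\begin{enumerate}
\item every listed pair has $\val_j(\sigma)\ge b_j$ for all $j$;
\item for every profile $\sigma^*$, some listed pair has $b_j\ge\val_j(\sigma^*)-\eps$ for all $j$.
\end{enumerate}
Hence both values can be approximated within $\eps$, and $\eps$-optimal finite-state profiles can be computed, in doubly-exponential time.
\end{theorem}

\begin{theorem}\label{thm:signal}
Consider a team game with arbitrary prefix-independent Borel payoffs in $[0,1]$, and a rational $\eps>0$. For every profile $\sigma^*$ there is a profile $\sigma$ with $\val_j(\sigma)\ge\val_j(\sigma^*)-\eps$ for all $j$, under which every play contains at most $B$ signals. The bound $B$ does not depend on the payoffs, and it is doubly exponential in the encoding of $\eps$ and the rest of the game.
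\end{theorem}

We use two facts on finite two-player turn-based stochastic games with perfect information.
\begin{description}
\item[Fact 1.] If the objective is Borel and prefix independent, then either the first player wins almost surely from every vertex, or the second player wins almost surely from some vertex. Indeed, a player whose value is positive somewhere has value $1$ somewhere~\cite{Cha07}, and both players have optimal strategies~\cite{GH10}.
\item[Fact 2.] For a Muller objective, one can decide in exponential time whether the first alternative holds, and if so compute a finite-state strategy that witnesses it. This follows from~\cite{CJH03} by the latest-appearance-record reduction to parity objectives.
\end{description}

From now on, fix $\eps\le 1/k$. We prove both theorems with error $6k\eps$, which suffices after rescaling $\eps$.

\section{Playing with Color-Independent Probabilities}\label{sec:unfold}
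We first move all dependence on the colors into the payoffs. An arena is {\em layered} if its vertices are partitioned into {\em layers}, each with a height $\hgt\in\{0,\dots,N\}$, such that every edge stays in its layer or decreases the height. Let $L=|V|$.

\begin{lemma}\label{lem:unfold}
One can construct in exponential time a layered arena $\HH$ whose probabilities do not depend on the colors, and whose histories are identified with histories of $\G$. Its layers have at most $L$ vertices, and $N$ and the inverses of its transition probabilities are at most exponential. There are prefix-independent Borel payoffs $g_\theta\ge0$ on $\HH$, with $\sum_\theta g_\theta\le1$, such that for all $\sigma$ and $j$,
\[
|\val_j(\sigma)-\val^\HH_j(\sigma)|\le 2k\eps,\qquad\text{where }\ \val^\HH_j(\sigma)=\inf_\tau\sum_i\Ex_{\sigma_i,\tau}[g_{(i,j)}].
\]
On the plays that end in a given layer, $g_\theta$ is a known rational multiple of $f_\theta$.
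\end{lemma}
\begin{proof}
Let $\xi$ be the least nonzero number among $1$, the probabilities $\delta_\theta(v)(u)$, and their absolute differences. Let $N=\lceil4/(\eps^3\xi^2)\rceil$. The vertices of $\HH$ are the triples $(v,\Lambda,q)$ that are reachable from $(v_0,\beta,N)$, where $\Lambda$ is a distribution on $I\times J$. A layer fixes $\Lambda$ and $q$, and its height is $q$. Moves of the players change only $v$.

Call $\theta$ {\em heavy} if $\Lambda_\theta\ge\eps$. Some $\theta$ is always heavy. At a random vertex, the successor $u$ is drawn from the $\Lambda$-weighted average $\bar\delta$ of the distributions $\delta_\theta(v)$ with $\theta$ heavy. The step is {\em revealing} if $q>0$ and these distributions are not all equal. A revealing step decrements $q$ and multiplies each heavy entry $\Lambda_\theta$ by $\delta_\theta(v)(u)/\bar\delta(u)$. Nothing else changes $\Lambda$ or $q$. Thus $\Lambda$ remains a distribution, and it is a martingale under all strategies. Define $g_\theta(\pi)=\Lambda_\theta(\pi)f_\theta(\pi)$, where $\Lambda(\pi)$ is the final value of $\Lambda$.

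Both $\Lambda$ and $q$ are functions of the history, so strategies transfer between $\G$ and $\HH$. On histories of $\G$ that do not occur in $\HH$, we extend a profile by fixed color-independent moves.

At a revealing step, some heavy $\theta$ and some $u$ with $\bar\delta(u)>0$ satisfy $|\delta_\theta(v)(u)-\bar\delta(u)|\ge\xi/2$. So $\sum_\theta\Lambda_\theta^2$, which is at most $1$, grows by at least $\eps^2\xi^2/4$ in expectation. By Markov's inequality, $q$ reaches $0$ with probability at most $\eps$.

Fix $\theta$ and strategies for all players. Compare two measures on plays: the law in $\G$ under $\delta_\theta$ multiplied by $\beta(\theta)$, and the law in $\HH$ with density $\Lambda_\theta(\pi)$. Stop when $\theta$ is not heavy or $q=0$. By induction, the two measures agree on every history up to and including the stopping time. Hence they coincide on the plays that never stop, and they give the remaining plays the same total mass, which is at most $2\eps$. So the two integrals of $f_\theta$ differ by at most $2\eps$. Summing over $i$ gives the bound.

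Finally, the heavy set only shrinks. The heavy entries are proportional to $\beta(\theta)$ times the product of the $\delta_\theta$-probabilities of the revealing steps. Thus $\Lambda$ is determined by the number of revealing steps along each edge, recorded at present and at the fewer than $k$ times at which the heavy set shrank. It has at most $(N+1)^{kL^2}$ values, each of bit length polynomial in $N$ and the input.\qed
\end{proof}

Until Sec.~\ref{sec:variants} we work in $\HH$, and $V$ and $v_0$ refer to $\HH$.

\section{Playing with Promises}\label{sec:alg}
\paragraph*{Definitions}
Let $d=\sum_a|I_a|+|J|$. A {\em promise} is a point $z=(p^1,\dots,p^n,y)\in[0,1]^d$. The vector $p^a$ assigns weights to the colors of Controller~$a$, and $y_j$ is the payoff that the team claims against color $j$. Let $w_i(z)=\prod_ap^a_{i_a}$. The {\em loss} of a play $\pi$, and that of a profile $\sigma$ started at $v$, are
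\begin{align*}
\ell(z,\pi)&=\max_j\Big(y_j-\sum_iw_i(z)\,g_{(i,j)}(\pi)\Big),\\
\loss(\sigma,v,z)&=\max_j\Big(y_j-\inf_\tau\sum_iw_i(z)\,\Ex^v_{\sigma_i,\tau}[g_{(i,j)}]\Big).
\end{align*}
Both lie in $[-1,1]$. Both are $d$-Lipschitz in $z$ for the maximum norm $|\cdot|_\infty$, and thus for the Euclidean norm $|\cdot|$.

For $v\in V_a$, let $X_v\subseteq\mathbb R^d$ be the span of the coordinates of $p^a$ and $y$. For $v\in V_R$, let $X_v$ be the span of the coordinates of $y$. A {\em split} of $z$ at $v\notin V_A$ consists of a distribution $\lambda$ over the successors $u$ of $v$ and promises $z_u\in z+X_v$ such that $\sum_u\lambda_uz_u=z$. At a random vertex, $\lambda$ must be the distribution of $\HH$.

A {\em subgame} is a nonempty subset $S$ of a layer in which every vertex has a successor in $S$ and every random vertex has all its successors in $S$. An {\em exit} of $S$ is a vertex outside $S$ that is a successor of a vertex in $S\cap V_A$. The team {\em holds} $S$ at $(z,b)$ if, as one player without colors in the game restricted to $S$, it ensures $\ell(z,\pi)\le b$ almost surely from every vertex.

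\paragraph*{The algorithm}
Fix an integer $m$, and let $Z=\{0,\frac1m,\dots,1\}^d$. For $v\in V$ and $z\in Z$, we maintain a number $G_v(z)$ and a profile $\sigma(v,z)$. Initially, $G_v(z)=1$ and the profile is a fixed memoryless one that ignores the colors. Three rules propose a bound for the entry $(v,z)$.
\begin{enumerate}
\item If $v\in V_A$, propose $\max_uG_u(z)$, over the successors $u$ of $v$.
\item If $v\notin V_A$, choose points $z_u\in Z\cap(z+X_v)$ and a distribution $\lambda$ over the successors. At a random vertex $\lambda$ is the given one, and otherwise its entries are multiples of $1/m$. Let $\bar z=\sum_u\lambda_uz_u$, and propose $\sum_u\lambda_uG_u(z_u)+d|z-\bar z|_\infty$.
\item If the team holds a subgame $S\ni v$ at $(z,b)$, where $b\in[-1,1]$ is a multiple of $1/m$, propose the maximum of $b$ and of $G_e(z)$ over the exits $e$ of $S$.
\end{enumerate}
Proposals are rounded up to multiples of $1/m$. As long as some proposal is smaller than its entry, we update that entry. The proof of the next lemma describes the new profile.

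\begin{lemma}\label{lem:sound}
Profiles can be assigned so that $\loss(\sigma(v,z),v,z)\le G_v(z)$ holds throughout. There are at most $B=2m|V|(m+1)^d$ updates, and each profile has at most $B$ signals on every play.
\end{lemma}
\begin{proof}
In all three cases we use prefix independence to restart a profile in the middle of a play.

In Rule~1, the team waits for the adversary's move to $u$ and continues with $\sigma(u,z)$.

In Rule~2, the team continues from $u$ with $\sigma(u,z_u)$. If $v\in V_a$, then Controller~$a$ with color $c$ first moves to $u$ with probability $\lambda_u\,p^a_c(z_u)/p^a_c(\bar z)$, and arbitrarily if the denominator is $0$. The weights of the other controllers are the same in $\bar z$ and $z_u$. So, for both kinds of vertices, $w_i(\bar z)$ times the probability of moving to $u$ under colors $i$ equals $\lambda_uw_i(z_u)$. The loss at $\bar z$ is therefore at most $\sum_u\lambda_uG_u(z_u)$, and the Lipschitz bound gives the claim at $z$.

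In Rule~3, all controllers ignore their colors and follow the strategy that holds $S$. If the adversary moves to an exit $e$, they continue with $\sigma(e,z)$. Until that time, the law of the play does not depend on the colors. Almost every play that stays in $S$ has loss at most $b$, and the loss after a move to $e$ is at most $G_e(z)$.

Losses are at least $-1$, so each entry is updated at most $2m$ times. A new profile refers only to profiles that were created earlier, and only the first move in Rule~2 can be a signal.\qed
\end{proof}

Extend the final table to $[0,1]^d$ by rounding each coordinate down to $Z$. For $\eta=4d/m$, the result is {\em $\eta$-closed}, which means that it takes values in $[-1,1]$ and satisfies the following for all promises $z$.
\begin{description}
\item[(C1)] $G_v(z)\le\max_uG_u(z)+\eta$ for $v\in V_A$, where $u$ ranges over the successors.
\item[(C2)] $G_v(z)\le\sum_u\lambda_uG_u(z_u)+\eta$ for every split of $z$ at $v\notin V_A$.
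\item[(C3)] $G_v(z)\le\max\{b,\max_eG_e(z)\}+\eta$ whenever the team holds $S\ni v$ at $(z,b)$, where $e$ ranges over the exits.
\end{description}
Condition (C1) is immediate. For (C2), round the points and $\lambda$. This keeps the points in a common translate of $X_v$, changes the sum by at most $2/m$, and leaves their mean within $2/m$ of the rounded $z$. For (C3), rounding $z$ increases $\ell$ by at most $d/m$. Rounding a level or a proposal costs a further $1/m$.

\paragraph*{From profiles to plans}
We now describe an arbitrary profile in the same language. Let $\gamma=\eps/(4d)$. A {\em plan} labels a tree of histories from $v_0$ by promises $z(h)\in[\gamma,1-\gamma]^d$, subject to three conditions.
\begin{itemize}
\item If $h$ ends in $V_A$, then every successor $u$ gives a child $hu$, with $z(hu)=z(h)$.
\item Otherwise, the plan specifies a split of $z(h)$. The children are the histories $hu$ with $\lambda_u>0$, and $z(hu)=z_u$.
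\item Against every strategy of the adversary, almost surely $\ell(z_\infty,\pi)\le\eps/4$.
\end{itemize}
In the last condition, the moves outside $V_A$ follow the distributions $\lambda$. The labels then form a bounded martingale, and $z_\infty$ is its limit. The condition also holds from any node of the tree, because the adversary can reach that node with positive probability.

\begin{lemma}\label{lem:plan}
Let $\sigma$ be a profile, and let $z^*$ be the promise in which each $p^a$ is the uniform distribution and $y_j=\val^\HH_j(\sigma)/|I|$. There is a plan with $|z(v_0)-z^*|_\infty\le\gamma$.
\end{lemma}
\begin{proof}
Draw $i$ uniformly from $I$ and let the team play $\sigma_i$. Consider the histories that have positive probability against some adversary. Given such a history $h$, the colors remain independent, and their distribution does not depend on the adversary's strategy. Let $p^a(h)$ be the posterior distribution of $i_a$, and let $w_i(h)=\prod_ap^a_{i_a}(h)$. At a vertex outside $V_A$, let $\lambda$ be the conditional distribution of the next move. By Bayes' rule, $p^a$ changes only at vertices of Controller~$a$, and its mean is preserved.

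Let $x_j(h)=\inf_\tau\sum_iw_i(h)\Ex_{\sigma_i,\tau}[g_{(i,j)}]$, where the play is continued from $h$. Then $x(h)\le x(hu)$ at the adversary's vertices, and $x(h)=\sum_u\lambda_ux(hu)$ elsewhere. Set $y(v_0)=x(v_0)$. Keep $y$ unchanged at the adversary's moves, and otherwise set $y_j(hu)=x_j(hu)\,y_j(h)/x_j(h)$, with $0/0=0$. Then $0\le y\le x$, and the points $(p(h),y(h))$ satisfy the first two conditions of a plan, starting from $z^*$.

Fix a strategy of the adversary. We have $y_j(h)\le x_j(h)\le\Ex[g_{(i,j)}(\pi)\mid h]$. By L\'evy's upward theorem, along almost every play the right-hand side tends to $\sum_i\Pr[i\mid\pi]\,g_{(i,j)}(\pi)$, and $w_i(h)$ tends to $\Pr[i\mid\pi]$. So the limit promise almost surely has loss at most $0$.

Finally, apply $s\mapsto\gamma+(1-2\gamma)s$ to every coordinate. This preserves splits and increases the loss by at most $d\gamma=\eps/4$.\qed
\end{proof}

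The following lemma is the heart of the paper. We prove it in Sec.~\ref{sec:compare}.

\begin{lemma}\label{lem:compare}
Let $Q\ge10$ be an integer that bounds $d$, $N$, $1/\eps$, and the inverses of the transition probabilities of $\HH$. One can compute $\eta>0$ from $Q$, $d$, $L$, and $|V|$, with
\[
\log(1/\eta)\le2^LQ^{Cd}(L+\log|V|)
\]
for an absolute constant $C$, such that every $\eta$-closed $G$ and every plan satisfy $G_{v_0}(z(v_0))\le\eps$.
\end{lemma}

\begin{proof}[of Thms.~\ref{thm:main} and~\ref{thm:signal}]
Run the algorithm with $m=\lceil4d/\eta\rceil$. Since $Q$ and $|V|$ are at most exponential and $d$ and $L$ are polynomial, $m$ and $B$ are at most doubly exponential. Let $p^*$ denote the uniform weights. For each $z=(p,y)\in Z$, list the profile $\sigma(v_0,z)$ with the vector
\[
b_j=|I|\cdot\big(y_j-G_{v_0}(z)-d|p-p^*|_\infty\big)-2k\eps .
\]
By Lems.~\ref{lem:unfold} and~\ref{lem:sound}, this profile guarantees $b_j$ against color $j$ in $\G$.

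Given $\sigma^*$, take its plan from Lem.~\ref{lem:plan}, and let $z\in Z$ be the rounding of $z(v_0)$. Then $G_{v_0}(z)\le\eps$ by Lem.~\ref{lem:compare}, and $|z-z^*|_\infty\le2\gamma$. Hence
\[
b_j\ge\val^\HH_j(\sigma^*)-2\eps|I|-2k\eps\ge\val_j(\sigma^*)-6k\eps .
\]
Together with Lem.~\ref{lem:sound}, this proves Thm.~\ref{thm:signal}, for which the rules need not be effective.

In a parity game, $\ell(z,\pi)\le b$ is a Muller objective on each layer. So Fact~2 makes Rule~3 effective, and all possible applications of the rules can be enumerated in doubly-exponential time. A listed profile is finite-state: it remembers the vertex of $\HH$, the update that it is executing, and the state of the current holding strategy. For the statement on the two values, use the list with precision $\eps/|J|$ and with precision $\eps\min\{\beta(j):\beta(j)>0\}$, respectively.\qed
\end{proof}

\section{Playing with Finitely Many Signals}\label{sec:compare}
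In this section we prove Lem.~\ref{lem:compare}. Suppose that an $\eta$-closed $G$ and a plan satisfy $G_{v_0}(z(v_0))>\eps$.

We cannot simply add up (C1) and (C2) along the plan, because every step costs $\eta$. Instead, we find a subgame $S$ and a tiny ball on which regularized versions of the functions $G_v$, for $v\in S$, nearly coincide with one smooth function. A small correction of that function satisfies the one-step inequalities with no error. We then show that the plan cannot leave this region almost surely, while (C3) and Fact~1 force it to do so.

\paragraph*{Conventions}
Let $K=32/\gamma^2$, $\alpha=\eps/(10d)$, and $\kappa=\eps/(10N)$. The notation $O(\cdot)$ hides a factor that is bounded by a fixed power of $Q$. Thus $K$, $1/\alpha$, and $1/\kappa$ are $O(1)$. Let $\nu=Q^{-C_0}$ for a sufficiently large absolute integer $C_0$. No hidden factor depends on $C_0$.

\subsection{Contact points}
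For $z\in\mathbb R^d$, define
\[
\hG_v(z)=\sup_{x\in[0,1]^d}\big(G_v(x)-K|x-z|^2\big),\qquad U_v(z)=\inf_hK|z-z(h)|^2 .
\]
Here $h$ ranges over the histories of the plan that end in $v$, and $U_v=\infty$ if there are none. The functions $\hG_v+K|\cdot|^2$ and $K|\cdot|^2-U_v$ are suprema of affine functions, so they are convex. When finite, $\hG_v$ and $U_v$ are $O(1)$-Lipschitz on the unit cube.

For $z$ in the unit cube, only the points $x$ with $|x-z|\le\gamma/4$ matter in the supremum. Applying the closure conditions at these points shows that $\hG$ inherits them in the following form.
\begin{itemize}
\item (C1) holds for $\hG$.
\item (C2) holds for $\hG$ if the points of the split lie in $[\gamma/4,1-\gamma/4]^d$, because the split can then be translated by $x-z$. All splits used below are of this kind.
\item (C3) holds for $\hG$ with $b+\eps/16$ in place of $b$ on the right-hand side, because $\ell$ is $d$-Lipschitz.
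\end{itemize}

Let $F_v=\hG_v-U_v-\kappa\,\hgt(v)$ and $F=\max_vF_v$. By assumption, $F(z(v_0))>0.9\eps$. For every $c\in[0,1]^d$, choose a pair $(v_c,z_c)$ that maximizes $F_v(z)+\alpha|z-c|^2$ over $V\times\mathbb R^d$. We call $z_c$ a {\em contact point}. With $\nabla_c=2\alpha(c-z_c)$, maximality says that for all $v$ and $z$,
\begin{equation}\label{eq:max}
F_v(z)\le A_c(z)-\alpha|z-z_c|^2,\qquad\text{where }A_c(z)=F(z_c)+\nabla_c\cdot(z-z_c).
\end{equation}
Write $U_{v_c}(z_c)=K\rho^2$. The maximum is positive and $\hG\le1$, so $K\rho^2\le1+\alpha(\sqrt d+\rho)^2$. This gives the first two claims below. The third follows because then $\alpha|z_c-c|^2\le\eps/10$.
\begin{equation}\label{eq:contact}
U_{v_c}(z_c)\le1.3,\qquad z_c\in[3\gamma/4,1-3\gamma/4]^d,\qquad\hG_{v_c}(z_c)\ge0.8\eps .
\end{equation}

\begin{lemma}\label{lem:expand}
For all $c$ and $c'$, we have $|c-c'|\le(1+4K/\alpha)|z_c-z_{c'}|\le Q^{11}|z_c-z_{c'}|$.
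\end{lemma}
\begin{proof}
Since $F+2K|\cdot|^2$ is convex, $F(x)+F(2z_c-x)\ge2F(z_c)-4K|x-z_c|^2$. With (\ref{eq:max}), this gives $A_c(x)-4K|x-z_c|^2\le F(x)\le A_c(x)$ for all $x$, and likewise for $c'$. Thus
\[
A_c(x)-4K|x-z_c|^2\le A_{c'}(x)\quad\text{and}\quad A_{c'}(z_c)-4K|z_c-z_{c'}|^2\le A_c(z_c).
\]
Add these inequalities at $x=z_c+(\nabla_c-\nabla_{c'})/(8K)$ to obtain $|\nabla_c-\nabla_{c'}|\le8K|z_c-z_{c'}|$. Now use $c=z_c+\nabla_c/(2\alpha)$.\qed
\end{proof}

We can now define $\eta$. Let
\[
\mu_0=\frac{Q^{-11d}}{L\,2^L|V|},\quad M=\lceil\nu^{-3d}\ln(2/\mu_0)\rceil,\quad t_0=\nu,\quad t_{q+1}=(t_q\,\nu^{3M+1})^2,\quad\eta=t_L .
\]
Then $\eta\ge\nu^{2^L(6M+3)}$, which gives the bound in Lem.~\ref{lem:compare}.

For a vertex $u$ in the layer of $v_c$, let
\[
\gap_c(u)=|\hG_u(z_c)-\hG_{v_c}(z_c)|+|U_u(z_c)-U_{v_c}(z_c)| .
\]
At most $L-1$ of these numbers are nonzero, so for some $q<L$ none of them lies in $(t_{q+1},t_q]$. Label $c$ by such a $q$ and by the set $\{u:\gap_c(u)\le t_{q+1}\}$, which contains $v_c$. There are at most $L2^L|V|$ labels. By Lem.~\ref{lem:expand}, $c$ is a $Q^{11}$-Lipschitz function of $z_c$. So there is a label $(q,S)$ whose set of contact points $\Gamma\subseteq[0,1]^d$ has outer Lebesgue measure at least $\mu_0$. Fix this label, and write $T=t_q$ and $t=t_{q+1}$.

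\begin{lemma}\label{lem:dense}
There is a cube $\mathcal C$ of side $r\le\nu T$, with $\eta\le t\le(\nu^3r)^2$, such that each of its $\nu^{-3d}$ subcubes of side $\nu^3r$ meets $\Gamma$.
\end{lemma}
\begin{proof}
Consider the nested partitions of the unit cube into cubes of side $\nu^{1+3l}T$, for $0\le l<M$. If every such cube had a subcube that misses $\Gamma$, then $\Gamma$ would have outer measure at most $(1-\nu^{3d})^M<\mu_0$.\qed
\end{proof}

From now on, fix $c$ with label $(q,S)$ such that $z_c$ lies in a subcube at the center of $\mathcal C$. Let $\mathcal B$ be the ball of radius $r/3$ around $z_c$.

\subsection{A common smooth function}
\begin{lemma}\label{lem:smooth}
There is a smooth function $\Phi$ with the following properties on $\mathcal B$.
\begin{enumerate}
\item $|\Phi-\hG_u|=O(\nu^2r^2)$ for every $u\in S$.
\item The second derivatives of $\Phi$ are $O(1)$.
\item If $v\in S\setminus V_A$ has two successors in $S$, then the second derivative of $\Phi$ along every unit vector of $X_v$ is at least $-O(\nu)$.
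\end{enumerate}
\end{lemma}
\begin{proof}
{\em Each $\hG_u$ is nearly affine around $\Gamma$.} Let $z\in\Gamma$ and $u\in S$. Apply (\ref{eq:max}), for the parameter whose contact point is $z$, at the points $x$ and $2z-x$. The gap of $u$ is at most $t$, and $U_u(x)+U_u(2z-x)\le2U_u(z)+2K|x-z|^2$. Hence
\[
\hG_u(x)+\hG_u(2z-x)\le2\hG_u(z)+2t+2K|x-z|^2 .
\]
Let $P$ be an affine function that supports the convex function $\hG_u+K|\cdot-z|^2$ at $z$. The difference of the two is nonnegative, and its values at $x$ and $2z-x$ add up to at most $2t+4K|x-z|^2$. Therefore, for all $x$,
\begin{equation}\label{eq:affine}
|\hG_u(x)-P(x)|\le2t+3K|x-z|^2 .
\end{equation}

{\em The functions $\hG_u$ nearly coincide.} Let $u,u'\in S$, and let $x$ lie in a subcube that does not touch the boundary of $\mathcal C$. Pick a point of $\Gamma$ in each of the $2^d$ diagonal neighbors of that subcube. There is one such point in each closed orthant around $x$, so $x$ lies in their convex hull. By (\ref{eq:affine}), on this hull $\hG_u-\hG_{u'}$ is within $O(\nu^6r^2)$ of an affine function. At the chosen points, its absolute value is at most $2t$. Hence
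\begin{equation}\label{eq:same}
|\hG_u(x)-\hG_{u'}(x)|=O(\nu^6r^2).
\end{equation}

{\em Smoothing.} Take a fixed smooth even probability density supported on $[-1,1]$, and scale its $d$-fold product to $[-\nu r,\nu r]^d$. Let $\Phi$ be the convolution of $\hG_{v_c}$ with this kernel. By (\ref{eq:affine}), on the support of the kernel around any point of $\mathcal C$, the function $\hG_{v_c}$ is within $O(\nu^2r^2)$ of an affine function. The convolution preserves affine functions, and the partial derivatives of order $l\le3$ of the kernel have $L^1$-norm $O((\nu r)^{-l})$. So on $\mathcal C$ we have $|\Phi-\hG_{v_c}|=O(\nu^2r^2)$, the second derivatives of $\Phi$ are $O(1)$, and its third derivatives are $O(1/(\nu r))$. With (\ref{eq:same}), this proves Items~1 and~2.

For Item~3, let $\lambda=1/2$ if $v$ belongs to a controller, and let $\lambda$ be one of the two transition probabilities if $v$ is random. Let $D\in X_v$ have length $\nu^2r$. By (C2) and (\ref{eq:same}), every $x$ within distance $\sqrt d\,\nu r$ of $\mathcal B$ satisfies
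\[
\hG_{v_c}(x)\le\lambda\hG_{v_c}(x+(1-\lambda)D)+(1-\lambda)\hG_{v_c}(x-\lambda D)+O(\nu^6r^2).
\]
By averaging, $\Phi$ satisfies the same inequality on $\mathcal B$. Taylor's formula now gives
\[
\tfrac12\lambda(1-\lambda)\,D^\top\Phi''(x)D\ge-O(\nu^6r^2)-O\big(|D|^3/(\nu r)\big)=-O(\nu)|D|^2 .
\]
Since $\lambda(1-\lambda)\ge1/(2Q)$, Item~3 follows.\qed
\end{proof}

\subsection{The plan must leave}
For each $v\in S$, choose a history $h_v$ of the plan that ends in $v$ and satisfies $K|z_c-z(h_v)|^2\le U_{v_c}(z_c)+2t$. By (\ref{eq:contact}), $|z_c-z(h_v)|\le\gamma/4$. The {\em shifted plan from $v$} is the subtree at $h_v$ with $z_c-z(h_v)$ added to every label, so it starts at $(v,z_c)$. A {\em position} is a pair $(u,z)$ of a vertex and a label that occurs in one of the shifted plans. Every position has $z\in[3\gamma/4,1-3\gamma/4]^d$ and $U_u(z)\le U_{v_c}(z_c)+2t$.

Define an affine function $A$ and the {\em slack} $s_u$ by
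\[
A(z)=\hG_{v_c}(z_c)+2t+\nabla_c\cdot(z-z_c),\qquad s_u(z)=A(z)-\hG_u(z).
\]
We have $s_v(z_c)\le3t$ for $v\in S$. Since $A$ is affine, (C2) reads
\begin{equation}\label{eq:super}
\sum_u\lambda_us_u(z_u)\le s_v(z)+\eta .
\end{equation}

\begin{lemma}\label{lem:slack}
Every position $(u,z)$ satisfies $s_u(z)\ge\alpha|z-z_c|^2$. If $u\notin S$, then also $s_u(z)>\nu T^2$.
\end{lemma}
\begin{proof}
Rearranging (\ref{eq:max}) gives
\[
s_u(z)\ge\alpha|z-z_c|^2+\big(U_{v_c}(z_c)+2t-U_u(z)\big)+\kappa\big(\hgt(v_c)-\hgt(u)\big),
\]
and all three terms are nonnegative. Suppose that $s_u(z)\le\nu T^2$. The third term shows that $u$ is in the layer of $v_c$. The first shows that $|z-z_c|=O(\sqrt\nu\,T)$. The second shows that $|U_u(z)-U_{v_c}(z_c)|\le\nu T^2+2t$. The definition of $s_u$ gives $|\hG_u(z)-\hG_{v_c}(z_c)|=O(\sqrt\nu\,T)$. By the Lipschitz bounds, $\gap_c(u)=O(\sqrt\nu\,T)\le T$. No gap lies in $(t,T]$, so $u\in S$.\qed
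\end{proof}

Let $R=r/4$. A position $(u,z)$ is {\em final} if $u\notin S$ or $|z-z_c|\ge R$. Since $r\le\nu T$, Lem.~\ref{lem:slack} shows that every final position has slack at least $\alpha R^2$.

\begin{lemma}\label{lem:leave}
There are a vertex $v\in S$ and a strategy of the adversary that never leaves $S$, against which the shifted plan from $v$ almost surely reaches a final position.
\end{lemma}
\begin{proof}
We first show that $S$ is a subgame. Let $v\in S$. If $v\in V_A$, then (C1) gives a successor $u$ with $s_u(z_c)\le4t$, and $(u,z_c)$ is a position. Otherwise, apply (\ref{eq:super}) to the first split of the shifted plan from $v$. Every outcome of probability at least $1/Q$ has slack at most $4Qt$. There is always such an outcome, and at a random vertex every outcome qualifies. Since $4Qt\le\nu T^2$, Lem.~\ref{lem:slack} puts all these successors in $S$.

Suppose that the team holds $S$ at $(z_c,\eps/2)$. We have $\hG_{v_c}(z_c)\ge0.8\eps$, so (C3) gives an exit $e$ with $\hG_e(z_c)\ge\hG_{v_c}(z_c)-\eta$. Then $(e,z_c)$ is a position with slack at most $3t$ and $e\notin S$, which contradicts Lem.~\ref{lem:slack}.

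By Fact~1, the adversary therefore has a strategy in $S$, from some vertex $v$, under which almost every play that stays in $S$ has $\ell(z_c,\pi)>\eps/2$. Now consider a play of the shifted plan that never reaches a final position. It stays in $S$, and the limit of its unshifted labels is within $R+\gamma/4$ of $z_c$. By the definition of a plan, almost every such play has $\ell(z_c,\pi)\le\eps/4+d(R+\gamma/4)\le\eps/2$. So these plays have probability $0$.\qed
\end{proof}

\subsection{The plan cannot leave}
Let $\psi=A-\Phi$ and $\chi(z)=\psi(z)-\frac\alpha4|z-z_c|^2$. By Lem.~\ref{lem:smooth}, $|\psi-s_u|=O(\nu^2r^2)$ on $\mathcal B$ for all $u\in S$. Run the shifted plan against the strategy from Lem.~\ref{lem:leave}, and stop at the first final position. Let $Y=\chi(z)$ at a non-final position $(u,z)$, and let $Y=\alpha R^2/2$ from the time of stopping.

\begin{lemma}\label{lem:martingale}
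$Y$ is a bounded supermartingale.
\end{lemma}
\begin{proof}
Boundedness is clear, and the adversary's moves do not change $Y$. Consider a non-final position $(v,z)$ with $v\notin V_A$, and the outcomes of its split that have positive probability. There are three cases.

{\em No outcome is final.} If there is only one outcome, then $z$ does not change. Otherwise, $v$ has two successors in $S$. By Item~3 of Lem.~\ref{lem:smooth}, $\chi$ is concave on $\mathcal B$ in the directions of $X_v$, and the claim is Jensen's inequality.

{\em All outcomes are final.} By (\ref{eq:super}), $s_v(z)\ge\alpha R^2-\eta$. Hence $\chi(z)\ge\frac34\alpha R^2-O(\nu^2r^2)\ge\alpha R^2/2$.

{\em Exactly one of two outcomes is final.} Let the final outcome be $(u_1,z_1)$, with probability $\lambda$ and slack $s$. Let the other outcome be $(u_0,z_0)$, and let $D=z_1-z_0$, so that $z=z_0+\lambda D$. The error in (\ref{eq:super}) is too large when $\lambda$ is tiny, so we apply it to a split in which the final outcome is likelier. Define
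\[
\bar D=\max\{|D|,r\},\qquad\mu=\max\{\lambda,\nu r/\bar D\}.
\]
The same two outcomes, with probabilities $\mu$ and $1-\mu$, form a split of $z_0+\mu D$ at $v$. This is also true at a random vertex, since there $\lambda\ge1/Q\ge\nu$ and so $\mu=\lambda$. The point $z_0+\mu D$ equals $z$ or is within $\nu r$ of $z_0$, so it lies in $\mathcal B$.

Let $\varphi(x)=\psi(z_0+xD)-(1-x)\psi(z_0)$. By (\ref{eq:super}), $\varphi(\mu)\ge\mu s-O(\nu^2r^2)$, and thus $\varphi(\mu)/\mu\ge s-O(\nu r\bar D)$. If $\mu>\lambda$, we use $\varphi(0)=0$ and $|\varphi''|=O(\bar D^2)$ on $[0,\mu]$ to get
\[
|\varphi(\lambda)/\lambda-\varphi(\mu)/\mu|=O(\mu\bar D^2)=O(\nu r\bar D).
\]
So $\varphi(\lambda)/\lambda\ge s-O(\nu r\bar D)$ in both cases. Since $s\ge\alpha R^2$ and $s\ge\alpha|z_1-z_c|^2$, we have $r\bar D\le\bar D^2=O(s)$. The error term is thus at most $s/4$, and
\[
\psi(z)\ge(1-\lambda)\psi(z_0)+\tfrac34\lambda s .
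\]
By convexity, $\frac\alpha4|z-z_c|^2\le(1-\lambda)\frac\alpha4|z_0-z_c|^2+\frac14\lambda s$. Subtracting gives
\[
\chi(z)\ge(1-\lambda)\chi(z_0)+\lambda s/2\ge(1-\lambda)\chi(z_0)+\lambda\,\alpha R^2/2,
\]
as required.\qed
\end{proof}

By Lem.~\ref{lem:leave}, $Y$ almost surely ends at $\alpha R^2/2$. By Lem.~\ref{lem:martingale}, its initial value is at least that large. But the initial value is
\[
\chi(z_c)=\psi(z_c)\le3t+O(\nu^2r^2)<\alpha R^2/2 .
\]
This contradiction proves Lem.~\ref{lem:compare}.

\section{Variants}\label{sec:variants}
\subsection{Playing against several color-restricted opponents}
An opponent as in~\cite{AA26} follows a memoryless strategy that is determined by her color. We model her vertices as random vertices whose distributions are Dirac and depend on that color. With several opponents, $J$ is the set of tuples of their colors. What a controller knows about an opponent is expressed by correlation in $\beta$. A parameter that nobody knows is the color of a controller without vertices.

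In {\em generalized} CRA games, a color allows a nonempty set of edges rather than a single one. We route each edge through a random vertex that sends a player with a forbidden color to a sink in which that player's side loses. Replacing a forbidden move by an allowed one never hurts that side, so the values are unchanged. The same construction restricts the moves of the controllers. Opponents who retain choices in this way are merged into the adversary, and thus share their colors.

Thm.~\ref{thm:main} applies to all these games, with the tuples of colors listed explicitly. The encoding also gives a lower bound.

\begin{proposition}
Approximating the probabilistic value within $1/(3k)$ is PSPACE-hard, already for one controller with one color and a reachability objective.
\end{proposition}
\begin{proof}
Deciding the winner of a generalized CRA reachability game is PSPACE-hard~\cite{AA26}. Draw the adversary's color uniformly from her $k$ colors. If the controller wins that game, the value is $1$. Otherwise, the adversary has a winning strategy in the perfect-information game that tracks the set of colors consistent with her moves. Let her follow it for as long as her actual color belongs to the set. Some color remains in the set throughout every play of this strategy, so the value is at most $1-1/k$.\qed
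\end{proof}

\subsection{Hidden tokens and changing colors}
Neither of our two assumptions on information can simply be dropped. If the token is hidden, a single blind controller chooses an input word for a probabilistic automaton, and the optimal acceptance probability cannot be approximated~\cite{MHC03}. The same holds if the token is public but a hidden color may change randomly in response to the moves, since the color can then store the state of the automaton.

\section{Discussion}
When all private information is fixed before the play and all moves are public, approximate distributed synthesis is decidable for turn-based stochastic parity games, regardless of who knows what. Several questions remain. First, there is a gap between PSPACE-hardness and our doubly-exponential bound, and we do not address exact thresholds. Second, Rule~3 and Fact~1 rely on the players moving in turns, so the proof does not cover teams in concurrent games. Third, any fixed finite secret that the controllers share can be made part of their colors, but an unlimited supply of shared secret randomness cannot. Finally, it would be interesting to compute what a team can guarantee against a second team whose members receive random colors and do not share them.

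\end{document}
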